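# When Hazards Cross: Where a Cox Bandit Settles

Claude

*Autonomous unpublished manuscript*

## Abstract

Survival bandits assign treatments by repeatedly fitting a Cox proportional hazards (PH) model. If hazards are not proportional, the fitted coefficients depend on the allocation, which in turn depends on the coefficients. We ask where this loop can settle. Although hazard ratios can be nontransitive, we show that exactly one survival curve attainable by randomization has hazard ratio strictly below one against every other attainable curve, at every allocation ratio. Without contexts, this curve is the only possible limit of a Cox bandit. We prove almost sure convergence to it for two arms, and for any number of arms whose curves agree within ten percent. A logrank variant always converges to it, including with finitely many contexts. When all subjects are followed to the target time, the limit has worst-case regret exactly $\max_s\{s-e^{1-1/s}\}\approx0.2036$ per round. When the limit mixes two different arms, Epsilon-Greedy drives the logrank $p$-value to one.

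**Keywords:** Survival Analysis · Bandits · Cox PH · Misspecification · Logrank Statistic · Condorcet Winner

## 1 Introduction

The hazard ratio is the usual summary of a treatment effect on a time-to-event outcome, and it is a natural guide for online treatment assignment. Xu, Lu and Song (2026) develop Epsilon-Greedy (EG), Upper Confidence Bound (UCB) and Thompson Sampling (TS) algorithms that refit the Cox model as censored outcomes arrive under staggered entry. Their theory assumes PH. In their experiments without PH, the algorithms appear stable but fall short of the oracle policy.

For example, suppose that surgery carries an early risk and a drug carries a late risk. A Cox fit averages the two periods with weights determined by the risk sets, and the bandit decides who is in those sets. Favoring one treatment therefore changes the criterion by which both are judged. This raises our question: *when PH fails, where can a Cox bandit settle, and how bad can that limit be?*

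Three difficulties arise. First, pairwise comparisons can be cyclic, so no single arm need be best. Second, a misspecified learner can have several self-confirming limits, selected by early luck. Third, the usual martingale analysis of the Cox score requires the model to be correct.

Our contributions are as follows.

**A strict Condorcet winner for the hazard ratio.** Under a common censoring law, one randomized policy beats all others in head-to-head Cox analyses. It is unique up to its survival curve. The proof rests on an identity showing that the logrank score defines a strictly stable population game.

**Limits of misspecified survival bandits.** Without contexts, the winner is the only possible limit of a Cox bandit. A shared baseline hazard across contexts can create traps. Ranking arms by their logrank residuals removes these traps and gives convergence for any number of arms.

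**Sharp consequences for regret and inference.** We determine the exact worst-case regret of the winner, which is smaller than that of selecting a treatment by a balanced offline trial. We also show that EG can make two very different treatments look identical to the logrank test.

## 2 Related Work

Three lines of research are closest to ours.

**Survival Bandits and Adaptive Trials.** Luo, Xu and Ying (2013) analyze the Cox score under response-dependent allocation. Wu and Wager (2022) and Xu, Lu and Song (2026) build bandits on the partial likelihood. These methods are derived under PH. Cui and Papanicolaou (2026) avoid that model by using Kaplan–Meier estimates. We study what the Cox-based procedures do when their model is false.

**Hazard Ratios without PH.** Struthers and Kalbfleisch (1986) and Lin and Wei (1989) identify the limit of a misspecified Cox fit under a fixed design. Gillen and Emerson (2007) show that weighted logrank comparisons can be nontransitive. Resolving cycles by randomization is the idea behind maximal lotteries (Fishburn, 1984) and von Neumann winners (Dudík et al., 2015). Those comparisons are bilinear and skew-symmetric, so a winner ties with every arm in its support. The hazard ratio is not bilinear, and its winner turns out to beat even those arms.

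**Learning under Misspecification.** Esponda and Pouzo (2016) describe possible limits as Berk–Nash equilibria. In general, action frequencies may fail to converge (Esponda, Pouzo and Yamamoto, 2021), and a two-armed TS learner may have two self-confirming limits (Dai, Chen and Qian, 2026). We use the differential-inclusion method of Benaïm, Hofbauer and Sorin (2005), as Esponda, Pouzo and Yamamoto do. From the theory of stable games (Hofbauer and Sandholm, 2009) we take the passage from strict stability to a unique, globally superior equilibrium, and the Lyapunov function for best responses. To our knowledge, the stability of the logrank game and its consequences for Cox bandits are new.

## 3 Offline Cox Fit without Proportional Hazards

We begin with a fixed allocation. Regularity conditions are collected in Assumption 1 below.

There are $K$ arms and finitely many contexts $z$, with probabilities $\nu_z>0$. A pair $b=(z,a)$ is called a *cell*. Randomized personalized policies correspond to the polytope
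$$\mathcal P=\Big\{p\ge0:\ \sum_a p_{z,a}=\nu_z\ \text{ for all }z\Big\}.$$
With a single context, cells are arms and $\mathcal P$ is the simplex.

In cell $b$, the event time $Y$ has survival function $S_b$. The censoring time $C\le c$ has $G(s)=\mathbb P(C\ge s)$. We observe $R=Y\wedge C$ and $\delta=\mathbf 1\{Y\le C\}$. All curves and integrals are on $[0,c]$. Define the at-risk function, event measure and event probability by
$$y_b=GS_b,\qquad dF_b=-G\,dS_b,\qquad O_b=F_b(c).$$
Let $\kappa_b$ be the law of $R$, so that $\kappa_b[s,c]=y_b(s)$ and $dF_b\le d\kappa_b$.

A vector subscript on $S,y,F,O$ or $\kappa$ denotes a linear combination, as in $S_p=\sum_bp_bS_b$. For a probability vector $p$, put $\Lambda_p=-\log S_p$, so that $d\Lambda_p=dF_p/y_p$. Fubini's theorem gives, for continuous $\phi$ of bounded variation with $\phi(0)=0$,
$$\int y_p\,d\phi=\int\phi\,d\kappa_p. \tag{1}$$
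The quotient rule gives
$$y_p\,d(S_b/S_p)=(S_b/S_p)\,dF_p-dF_b. \tag{2}$$

The *logrank residual* of a cell is its expected minus observed number of events per subject:
$$w_b(p)=\int y_b\,d\Lambda_p-O_b,\qquad w(\sigma,p)=\sum_b\sigma_bw_b(p)=\int y_\sigma\,d(\Lambda_p-\Lambda_\sigma). \tag{3}$$
In particular, $w(p,p)=0$. We call $p^*\in\mathcal P$ an *equilibrium* if $w(\sigma,p^*)\le0$ for all $\sigma\in\mathcal P$.

A Cox model with one coefficient $\beta_b=\log\theta_b$ per cell has population score equations
$$\theta_bE_b=O_b,\qquad E_b=\int\frac{y_b}{y_q}\,dF_p,\qquad q_b=p_b\theta_b. \tag{4}$$
They determine $\beta(p)$ up to an additive constant (Appendix B, Step 1).

Finally, consider a trial that gives a fraction $\gamma\in(0,1)$ of subjects policy $p$ and the rest policy $p'$. Let $m=\gamma p+(1-\gamma)p'$. The population hazard ratio $\mathrm{HR}_\gamma(p,p')$ from a Cox fit on the group indicator is the root $H$ of
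$$\gamma O_p-\int\frac{\gamma Hy_p}{\gamma Hy_p+(1-\gamma)y_{p'}}\,dF_m=0. \tag{5}$$

## 4 Online Survival Bandits

Subject $t$ enters at calendar time $\tau_t$ with an independent context $Z_t\sim\nu$ and receives arm $A_t$. The outcome is a fresh draw from that cell's law and is revealed at time $\tau_t+R_t$. Let $n_b(t)$ count assignments to cell $b$, and set $p_t=n(t)/t$.

### 4.1 Indices for Exploitation

At time $\tau_{t+1}$, let $\hat y_b(s)$ be the fraction of cell $b$ in the risk set at age $s$. Let $\hat F_b(s)$ be the fraction with an observed event by that age. Unresolved subjects count as censored at their current ages.

Substituting these functions and $p_t$ into (4) gives the staggered-entry partial likelihood estimator $\hat\beta_t$. This is the estimator of Xu, Lu and Song (2026) with indicator features. Substituting them into (3), with $d\hat\Lambda=d\hat F_{p_t}/\hat y_{p_t}$, gives residuals $\hat w_t$, which require no optimization.

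### 4.2 Exploration

A policy is *asymptotically greedy* for an index $J$ if, almost surely:

1. every cell is played infinitely often; and
2. for each $\eta>0$, the rounds in which the chosen arm's index is more than $\eta$ below the best index in its context have density zero.

A **Cox bandit** is asymptotically greedy for $J=-\hat\beta$. A **logrank bandit** is asymptotically greedy for $J=\hat w$. Choices are arbitrary while the index is undefined.

**EG.** We always take exploration probabilities $0<\epsilon_t\to0$ with $\sum_t\epsilon_t=\infty$, such as $\epsilon_t=1/t$. Both conditions then hold.

**UCB and TS.** Fix one reference coefficient at zero and add the same vanishing exploration. Then UCB with a constant bonus multiplier is a Cox bandit. So is TS with a Gaussian prior and the Laplace approximation (Appendix B, Step 2).

## 5 Theory

For a target time $\tau_0\le c$, the regret is
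$$\mathrm{Regret}(T)=\sum_{t=1}^T\mathbb E\Big[\max_aS_{Z_t,a}(\tau_0)-S_{Z_t,A_t}(\tau_0)\Big].$$
All results use the following conditions.

**Assumption 1.** (Regularity)

- a. Each $S_b$ is continuous, with $S_b(0)=1$ and $0<S_b(c)<1$.
- b. $C$ is independent of $Y$ and has the same law in every cell, with $G(c)>0$.
- c. Entry times are deterministic and nondecreasing, and $\tau_{t+M}\ge\tau_t+c$ for some $M$ and all $t$.

No relation among the survival curves is assumed, and there is no eigenvalue condition.

**Theorem 5.1.** (Condorcet Winner)

- a. *If $S_p\ne S_{p'}$, then $w(p,p')+w(p',p)>0$.*
- b. *An equilibrium $p^*$ exists, and all equilibria have the same curve $S^*$.*
- c. *For every $p\in\mathcal P$ with $S_p\ne S^*$ and every $\gamma\in(0,1)$,*
$$\mathrm{HR}_\gamma(p^*,p)<1.$$
- d. *If one attainable curve dominates all others pointwise, it is $S^*$.*

The proof is in Appendix A. For two different arms, part (a) says that they cannot each look better when in the majority. They can each look worse, and in that case the winner is a proper mixture.

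Next, we show that bandits find this curve.

**Theorem 5.2.** (Convergence) *Almost surely, $S_{p_t}\to S^*$ uniformly in each of the following cases:*

- a. *a logrank bandit, with any number of arms and contexts;*
- b. *a Cox bandit with one context and two arms;*
- c. *a Cox bandit with one context and any number of arms, if $S_a\le1.1\,S_{a'}$ for all arms $a,a'$.*

*Moreover, for a Cox bandit with one context and arbitrary arms, $S_{p_t}\to S^*$ almost surely on the event that $p_t$ converges.*

The proof is in Appendix B. Case (c) includes every trial in which each arm's event risk by time $c$ is at most 9%. We have not optimized its constant.

**Theorem 5.3.** (Exact Price of Misspecification) *Suppose $C\equiv c=\tau_0$, and let $\bar s=\max_{p\in\mathcal P}S_p(\tau_0)$. In cases (a)–(c) of Theorem 5.2,*
$$\lim_{T\to\infty}\frac{\mathrm{Regret}(T)}{T}=\bar s-S^*(\tau_0)\le\bar s-e^{1-1/\bar s}.$$
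*For every $\bar s\in(0,1)$, equality holds for some two-armed instance with one context. The largest value of the right side is $0.2036\ldots$*

**Remark.** The bound is approximately $(1-\bar s)^2/2$ as $\bar s\to1$, so misspecification has a second-order cost when survival is high. By Theorem 5.1(d), regret in these cases is $o(T)$ whenever each context has a pointwise best arm, whether or not PH holds.

A mixed limit also affects inference. Let $U_t=-n_1(t)\hat w_{1,t}$ be the logrank numerator for arms $\{0,1\}$.

**Theorem 5.4.** (Vanishing Evidence) *Take one context and two arms with $S_0\ne S_1$, and suppose the equilibrium uses both arms. Under Cox-based EG,*
$$U_t=O(\log t)\quad\text{almost surely.}$$
*The standardized logrank statistic therefore tends to zero, and its nominal two-sided $p$-value tends to one.*

Finally, the restriction of Cox bandits to one context cannot be dropped.

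**Proposition 5.5.** (Traps from a Shared Baseline) *There is an instance with two contexts and two arms in which, under Cox-based EG, $S_{p_t}$ converges to each of two different curves with positive probability.*

The last three results are proved in Appendices C–E.

## 6 Online Analysis of an Early-versus-Late Trial

The example from the introduction can be solved exactly. Take one context and $C\equiv c$. Under arm 0, survival falls from $1$ to $s_0$ on $[0,c/2]$ and then stays constant. Under arm 1, it equals $1$ until $c/2$ and then falls to $s_1$.

If arm 1 has share $p$, integrating over the two halves gives
$$w_1(p)=-\log\{p+(1-p)s_0\}-\frac{(1-p)s_0}{p}\log\frac{p+(1-p)s_0}{ps_1+(1-p)s_0}. \tag{6}$$

For $(s_0,s_1)=(1/2,1/3)$, this vanishes at $p=1/3$. Every Cox bandit therefore gives arm 1 to one third of its subjects in the limit, and its regret per round at $\tau_0=c$ tends to $1/18$. Under EG the logrank $p$-value tends to one, although the curves differ by $1/2$ at mid-study.

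For $(s_0,s_1)=(0.3,0.02)$, equation (6) gives $w_1(1/2)\approx0.010>0$. A large balanced trial analyzed by the Cox model thus selects arm 1 and loses $0.28$ in survival probability. By Theorem 5.3, a two-armed Cox bandit with the same follow-up never loses more than $0.204$ in the limit.

## 7 Summary and Future Work

Without PH, the hazard ratio still selects a unique survival curve among randomized policies. This curve determines where a context-free Cox bandit can settle and how much it loses there. A logrank bandit reaches it in every instance covered by Assumption 1.

For Cox bandits with at least three arms and widely separated curves, we have identified the only possible limit but have not excluded perpetual cycling. Finite-time rates and continuous contexts also remain open.

## 8 Impact Statement

A hazard ratio near one at the end of an adaptive trial can be produced by the allocation rule itself. Such trials should report the survival curves before the treatments are described as equivalent.

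## References

- Benaïm, M., Hofbauer, J. and Sorin, S. (2005). Stochastic approximations and differential inclusions. *SIAM J. Control Optim.* 44.
- Cui, Y. and Papanicolaou, A. (2026). Variance-adaptive upper confidence bounds for multi-armed bandits with Kaplan–Meier survival estimation. arXiv:2611.24988.
- Dai, X., Chen, D. and Qian, Y. (2026). Dynamic decision-making under model misspecification: a stochastic stability approach. arXiv:2602.17086.
- Dudík, M., Hofmann, K., Schapire, R., Slivkins, A. and Zoghi, M. (2015). Contextual dueling bandits. *COLT*.
- Esponda, I. and Pouzo, D. (2016). Berk–Nash equilibrium: a framework for modeling agents with misspecified models. *Econometrica* 84.
- Esponda, I., Pouzo, D. and Yamamoto, Y. (2021). Asymptotic behavior of Bayesian learners with misspecified models. *J. Econ. Theory* 195.
- Fishburn, P. (1984). Probabilistic social choice based on simple voting comparisons. *Rev. Econ. Stud.* 51.
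- Gillen, D. and Emerson, S. (2007). Nontransitivity in a class of weighted logrank statistics under nonproportional hazards. *Statist. Probab. Lett.* 77.
- Hofbauer, J. and Sandholm, W. (2009). Stable games and their dynamics. *J. Econ. Theory* 144.
- Lin, D. Y. and Wei, L. J. (1989). The robust inference for the Cox proportional hazards model. *JASA* 84.
- Luo, X., Xu, G. and Ying, Z. (2013). Sequential analysis of the Cox model under response dependent allocation. *Statist. Sinica* 23.
- Struthers, C. and Kalbfleisch, J. (1986). Misspecified proportional hazard models. *Biometrika* 73.
- Wu, H. and Wager, S. (2022). Partial likelihood Thompson sampling. *UAI*.
- Xu, Y., Lu, W. and Song, R. (2026). Online survival analysis: a bandit approach under Cox PH model. arXiv:2604.20296.

# Appendix

## A Proof of Theorem 5.1

**Step 1.** Establish strict stability.

Put $\Delta=\Lambda_{p'}-\Lambda_p$, $\bar y=\max(y_p,y_{p'})$ and $h(u)=|u|-1+e^{-|u|}$. The function $h$ is continuously differentiable and is positive except at zero. Because censoring is common to both policies,
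$$y_p-y_{p'}=\bar y\,\operatorname{sgn}(\Delta)(1-e^{-|\Delta|})=\bar y\,h'(\Delta).$$
Let $\bar\kappa$ be the probability measure with $\bar\kappa[s,c]=\bar y(s)$. By (3), the chain rule and Fubini's theorem,
$$w(p,p')+w(p',p)=\int(y_p-y_{p'})\,d\Delta=\int\bar y\,dh(\Delta)=\int h(\Delta)\,d\bar\kappa. \tag{7}$$

Suppose without loss of generality that $S_p(u)>S_{p'}(u)$ at some $u$. If $\Delta(c)\ne0$, the atom $\bar\kappa\{c\}>0$ makes (7) positive. Otherwise, let $u'$ be the first zero of $\Delta$ after $u$. Then
$$S_p(u')=S_{p'}(u')\le S_{p'}(u)<S_p(u).$$
Hence $\bar\kappa[u,u')>0$, and $h(\Delta)>0$ on that interval. This proves (a).

**Step 2.** Show existence and uniqueness.

Map $p$ to the Euclidean projection of $p+(w_b(p))_b$ onto $\mathcal P$. This map is continuous, so it has a fixed point $p^*$ by Brouwer's theorem. The projection inequality gives $w(\sigma,p^*)\le w(p^*,p^*)=0$ for all $\sigma\in\mathcal P$. For two equilibria, the left side of (7) is nonpositive, so their curves coincide. This proves (b).

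**Step 3.** Compare hazard ratios.

Let $m=\gamma p^*+(1-\gamma)p$. Since $S_m\ne S^*$, part (a) gives
$$w(p^*,m)>-w(m,p^*)\ge0.$$
For the pair $(p^*,p)$, the left side of (5) is strictly decreasing in $H$. At $H=1$ it equals $-\gamma w(p^*,m)<0$. Its root is therefore below one, proving (c).

If $S_{\bar p}\ge S_\sigma$ for all $\sigma\in\mathcal P$, then (1) and (3) give $w(\sigma,\bar p)=\int(\Lambda_{\bar p}-\Lambda_\sigma)\,d\kappa_\sigma\le0$. This proves (d). ∎

## B Proof of Theorem 5.2

Write $\operatorname{osc}(x)=\max_bx_b-\min_bx_b$.

### B.1 Reduction to a deterministic path

**Step 1.** Solve the population equations.

On the support of a probability vector $p$, the equations (4) are the first-order conditions for maximizing
$$\sum_bp_b\int\log(\theta_b/y_q)\,dF_b.$$
All $y_b$ are bounded away from zero and all $O_b$ are positive. Hence this objective is strictly concave in $\beta$ modulo constants, and tends to $-\infty$ as $\operatorname{osc}(\beta)\to\infty$. Off the support, (4) defines $\theta_b$ directly. Thus $\beta(p)$ exists and is unique modulo constants.

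Let $r_b=y_b/y_q$. The Jacobian in $\beta$ of $(\beta_b+\log E_b-\log O_b)_b$ is $I-P$, where
$$P_{bb'}=\frac{q_{b'}}{E_b}\int r_br_{b'}\,dF_p.$$
This stochastic matrix has a positive column, so it strictly contracts oscillation. Therefore $I-P$ is invertible modulo constants. Solving the logarithmic equations modulo constants is enough, because $\sum_bq_bE_b=O_p$ forces the constant to vanish. By the implicit function theorem, $\beta(p)$ is continuously differentiable on the closed simplex.

Let $\theta_-$ and $\theta_+$ be the smallest and largest values of $\theta$ on the support of $p$. Since $\theta_-y_p\le y_q\le\theta_+y_p$,
$$(\theta_--\theta_b)E_b\le w_b(p)\le(\theta_+-\theta_b)E_b. \tag{8}$$
With one context, (8) has two consequences.

- (F1) If $p$ is supported on $\arg\min\beta(p)$, then $p$ is an equilibrium.
- (F2) If $K=2$, then $\arg\min\beta(p)\subseteq\arg\max_bw_b(p)$.

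**Step 2.** Approximate the empirical indices.

Suppose all $\hat y_b,\hat F_b$ are within $\zeta$ of $y_b,F_b$ in supremum norm. The functions $y_b/y_q$ have uniformly bounded variation over probability vectors $q$. Integration by parts gives, uniformly over probability vectors $p,q$,
$$\int\frac{\hat y_b}{\hat y_q}\,d\hat F_p=\int\frac{y_b}{y_q}\,dF_p+O(\zeta).$$
In particular, $\hat w_b-w_b(p)=O(\zeta)$.

For small $\zeta$, every cell has an event and is at risk throughout $[0,c]$, so $\hat\beta$ exists. Its score equations bound all ratios $\hat\theta_b/\hat\theta_{b'}$. As $\zeta\to0$, any limit point of $(p,\hat\theta)$, with $\hat\theta$ normalized, solves (4). Uniqueness and compactness then give $\operatorname{osc}(\hat\beta-\beta(p))\to0$ uniformly in $p$.

Generate an independent i.i.d. list of outcomes for each cell, and give the $j$th entry to the $j$th subject assigned there. Unresolved subjects alter the empirical functions by at most $M/n_b(t)$. Since $n_b(t)\to\infty$, the Glivenko–Cantelli theorem gives, almost surely,
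$$\hat w_{b,t}-w_b(p_t)\to0,\qquad \operatorname{osc}(\hat\beta_t-\beta(p_t))\to0. \tag{9}$$

We can now verify the claims about UCB and TS in Section 4.2. If $\pi_b(s)$ is the weighted share of cell $b$ in the risk set, the observed information satisfies
$$x^\top I_tx=t\int\sum_{b<b'}\pi_b\pi_{b'}(x_b-x_{b'})^2\,d\hat F_{p_t}.$$
On bounded sets of coefficients, eventually $\pi_b\gtrsim p_{t,b}$. Keeping only pairs that contain the most played cell gives $x^\top I_tx\gtrsim\min_bn_b(t)\operatorname{osc}(x)^2$.

Thus the curvature near the bounded sequence $\hat\beta_t$ diverges. The UCB bonus, the distance from $\hat\beta_t$ to the posterior mode, and the Laplace covariance all vanish. The conditional probability of an $\eta$-suboptimal choice tends to zero, and the martingale strong law gives condition 2.

**Step 3.** Pass to a limiting path.

Fix a sample path on which (9), asymptotic greediness and the strong law for contexts hold. Suppose $p_{t_k}\to\bar p$, and interpolate $n(\cdot)$ linearly. Along a subsequence, $n(t_ku)/t_k$ converges uniformly on $[0,1]$ to a Lipschitz function $N(u)$. For almost every $u$, both $N(u)/u$ and $N'(u)$ belong to $\mathcal P$.

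Suppose that cell $b$ does not maximize the population index in its context at $N(u)/u$, where $u>0$. By continuity and (9), there is an $\eta>0$ such that $b$ is $\eta$-suboptimal whenever $k$ is large and $t/t_k$ is near $u$. It is played $o(t_k)$ times in those rounds. Hence $N_b$ is constant near $u$.

Set $v=\log u$, $p(v)=N(u)/u$ and $\sigma(v)=N'(u)$. Then, for almost every $v\le0$,
$$\dot p=\sigma-p,\qquad p(0)=\bar p, \tag{10}$$
and $\sigma\in\mathcal P$ is supported on index maximizers.

It suffices to find a Lipschitz function $V\ge0$ on $\mathcal P$ that vanishes only at equilibria and satisfies $\dot V\le-V/3$ almost everywhere along (10). Indeed, $V(\bar p)\le e^{v/3}\max V$ for every $v<0$, so $V(\bar p)=0$. Every limit point of $p_t$ then has curve $S^*$.

Below, we use the fact that two Lipschitz functions have equal derivatives almost everywhere on the set where they agree. Tied indices may therefore be taken to have equal derivatives.

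If $p_t$ converges, then $\sigma=p=\bar p$ in (10). Fact (F1) proves the last assertion of the theorem.

### B.2 Logrank bandits and two-armed Cox bandits

Take
$$V(p)=\sum_z\nu_z\max_aw_{z,a}(p)=\max_{\sigma\in\mathcal P}w(\sigma,p)\ge0.$$
Along (10), let $f=S_\sigma/S_p-1$, so that $\dot\Lambda_p=-f$. By (1), $\dot w_b=-\int y_b\,df$. By (2), $\int y_p\,df=w(\sigma,p)=V$. Consequently,
$$\dot V=-\int y_\sigma\,df=-\int y_p(1+f)\,df=-V-\frac12\int f^2\,d\kappa_p\le-V.$$
This proves (a). By (F2), the same calculation applies to two-armed Cox bandits and proves (b).

### B.3 Cox bandits with many arms

Let $\vartheta=\min_b\theta_b$ and take
$$V(p)=\sum_bp_bO_b(\theta_b/\vartheta-1).$$
By (F1), $V$ vanishes only at equilibria.

**Step 1.** Differentiate the score equations.

Fix a time at which the derivatives exist and tied indices have equal derivatives. Let $x=\dot\beta$. We may add any smooth function of time to all coefficients. We can therefore arrange, at this time, that
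$$\sum_bq_b=1,\qquad \sum_bp_bO_bx_b=0.$$
Then $\vartheta\le1$. Let $x_*$ be the common value of $x_b$ on $\arg\min\beta$. Differentiating $V$ gives
$$\dot V=-V+\sum_bp_bO_b\frac{\theta_b}{\vartheta}(x_b-x_*)\le-V+2\|x\|_\infty V-O_px_*. \tag{11}$$

Put $r_b=S_b/S_q$, $f_b=r_b-1$ and $f=\sum_b\sigma_bf_b$. The hypothesis gives $|f_b|\le0.1$, and hence $0.9\,O_p\le E_b\le1.1\,O_p$. Define
$$g=\sum_bq_bx_br_b,\qquad d\mu=dF_\sigma-\vartheta(1+f)\,dF_p.$$
By (4) and our normalization, both $g\,dF_p$ and $d\mu$ have total mass zero. The total variation of $\mu$ is at most $2.2\,O_p$.

Since $\dot q_b=\vartheta\sigma_b-q_b+q_bx_b$, differentiating (4) yields
$$E_bx_b=\int r_b(g\,dF_p-d\mu)=\int f_b(g\,dF_p-d\mu). \tag{12}$$

**Step 2.** Bound the size of $x$.

Let $\xi=\sum_bq_b|x_b|$, and let $\|\cdot\|$ denote the $L^2(F_p)$ norm. Since $g$ is centered,
$$\|g\|\le\Big\|g-\sum_bq_bx_b\Big\|=\Big\|\sum_bq_bx_bf_b\Big\|\le0.1\sqrt{O_p}\,\xi. \tag{13}$$
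Thus (12) gives $0.9\,O_p|x_b|\le0.01\,O_p\xi+|\int f_b\,d\mu|$. Taking the maximum over $b$, and separately the $q$-average, gives
$$\|x\|_\infty\le\frac{0.22}{0.89}<\frac14,\qquad 0.89\,O_p\xi\le\sum_bq_b\Big|\int f_b\,d\mu\Big|. \tag{14}$$

The measure $dF'=dF_q-\vartheta\,dF_p$ is nonnegative, with mass $D=\vartheta V\le V$. By (2),
$$d\mu=-y_q\,df+(1+f)\,dF',\qquad \sum_bq_by_q\,|df_b|\le2\,dF_q. \tag{15}$$
Set $Q=\int f^2\,d\kappa_q$. From (1) and (15),
$$\int f_by_q\,df=\int ff_b\,d\kappa_q-\int fy_q\,df_b,$$
$$\sum_bq_b\int f_b^2\,d\kappa_q=2\sum_bq_b\int f_by_q\,df_b\le0.4\,O_q.$$
The Cauchy–Schwarz inequality and $dF_q\le d\kappa_q$ now give
$$\sum_bq_b\Big|\int f_b\,d\mu\Big|\le(\sqrt{0.4}+2)\sqrt{QO_q}+0.11D.$$
Combining this with (14), we obtain
$$O_p\xi\le3\sqrt{QO_q}+D/8. \tag{16}$$

**Step 3.** Bound $x_*$ from below.

Let $\phi=\|f\|/\sqrt{O_p}\le0.1$. Since $O_q=\vartheta O_p+D$ and $\vartheta\,dF_p\le d\kappa_q$, we have $\phi^2O_q\le Q+0.01D$. Therefore $\phi\sqrt{QO_q}\le Q+0.005D$. By (13) and (16),
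$$\Big|\int fg\,dF_p\Big|\le0.1\,\phi\,O_p\xi\le0.3\,Q+0.003D.$$
By (15) and (1), $-\int f\,d\mu\ge Q/2-0.11D$. Averaging (12) over $\sigma$ gives
$$x_*\sum_b\sigma_bE_b\ge0.2\,Q-0.113D.$$
It follows that $-O_px_*\le0.13V$.

**Step 4.** Summary.

Substituting this bound and (14) into (11) yields $\dot V\le(-1+0.5+0.13)V\le-V/3$. This proves (c). ∎

## C Proof of Theorem 5.3

We have $\mathrm{Regret}(T)/T=\bar s-\mathbb E\,S_{p_T}(c)$, so bounded convergence gives the stated limit. Choose $p\in\mathcal P$ with $S_p(c)=\bar s$. Since $G\equiv1$,
$$0\ge w(p,p^*)=\int S_p\,d\Lambda_{p^*}-(1-\bar s)\ge\bar s\,\Lambda_{p^*}(c)-(1-\bar s).$$
Hence $S^*(c)\ge e^{1-1/\bar s}$.

For equality, use the family in Section 6 with $s_0=\bar s$ and $s_1=e^{1-1/\bar s}<\bar s$. When every subject receives arm 1, we have $w_1=0$ and
$$w_0=s_0\log(1/s_1)-(1-s_0)=0.$$
Thus arm 1 is the equilibrium, and $S^*(c)=s_1$.

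Finally, $s-e^{1-1/s}$ vanishes at both ends of $(0,1)$. Its only interior critical point is $s=1/x$, where $x=3.5128\ldots$ solves $2\log x=x-1$. The value there is $x^{-1}-x^{-2}=0.2036\ldots$ ∎

## D Proof of Theorem 5.4

Let $\alpha\in(0,1)$ be the equilibrium share of arm 1. By Theorem 5.2(b), $p_t\to p^*$ almost surely.

**Step 1.** Compute the effect of one subject.

Let $\mathcal Y(s)$ be the size of the risk set, $\pi(s)$ its fraction in arm 1, and $\mathcal N(s)$ the pooled event count. Adding a record $(a,R,\delta)$ changes $\pi$ to
$$\pi'=\pi+\mathbf 1\{s\le R\}\frac{a-\pi}{\mathcal Y+1}.$$
It changes the logrank numerator by
$$\delta\{a-\pi'(R)\}-\int_0^R\frac{a-\pi}{\mathcal Y+1}\,d\mathcal N. \tag{17}$$
Eventually $\mathcal Y\ge\frac t2\min_ay_a(c)$, even after deleting $M$ records. Thus (17) is eventually bounded by a deterministic constant.

Let $\tilde U_t$ be the numerator computed from the final outcomes of the first $t$ subjects. Replacing the unresolved records shows that eventually $|U_t-\tilde U_t|\le L$ for a constant $L$. By uniform convergence of the empirical functions, (17) also gives
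$$\tilde U_t-\tilde U_{t-1}=\psi_t+o(1),\qquad \psi_t=\delta_t\{A_t-\pi^*(R_t)\}-\int_0^{R_t}(A_t-\pi^*)\,d\Lambda_{p^*},$$
where $\pi^*=\alpha S_1/S^*$. The variables $\psi_t$ are uniformly bounded.

**Step 2.** Identify a restoring drift.

Put $f_a=S_a/S^*-1$. Both arms are used at equilibrium, so $\int y_{p^*}\,df_a=w_a(p^*)=0$. By (2), the mean of $\psi_t$ given the past and $A_t=a$ is
$$d_a=-\int(a-\pi^*)\,y_{p^*}\,df_a=\alpha\int y_{p^*}f_1\,df_a.$$
Since $\alpha f_1+(1-\alpha)f_0=0$,
$$d_1=\frac\alpha2\int f_1^2\,d\kappa_{p^*},\qquad d_0=-\frac{\alpha}{1-\alpha}\,d_1.$$
By (2), $df_1$ is absolutely continuous with respect to $\kappa_{p^*}$. If $d_1$ were zero, then $f_1(s)^2=2\int_0^sf_1\,df_1$ would vanish identically, contradicting $S_0\ne S_1$. Hence $d_0<0<d_1$.

By concavity of the log partial likelihood, $\hat\beta_{1,t}-\hat\beta_{0,t}$ has the sign of $U_t$. Let $\mathcal G_t$ contain the assignments and final outcomes of the first $t$ subjects. For large $t$, the inequality $\tilde U_{t-1}>L$ makes arm 0 the greedy choice. It therefore implies $\mathbb E[\psi_t\mid\mathcal G_{t-1}]\le d_0/2$.

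**Step 3.** Summary.

Azuma's inequality and the Borel–Cantelli lemma give a constant $B$ such that, almost surely, for all large $t$ and all $k\le t$,
$$\Big|\sum_{j=t-k+1}^t\big(\psi_j-\mathbb E[\psi_j\mid\mathcal G_{j-1}]\big)\Big|\le B\sqrt{k\log t}.$$
Choose a finite random $t_0$ beyond which the bounds of Steps 1 and 2 hold and the $o(1)$ term is at most $|d_0|/4$ in absolute value.

If $\tilde U_t>L$, let $t-k$ be the last time in $[t_0,t]$ at which $\tilde U\le L$, or $t_0$ if there is none. Then
$$\tilde U_t\le O(1)-|d_0|k/4+B\sqrt{k\log t}\le O(\log t).$$
The lower bound is symmetric. The logrank variance $\int\pi(1-\pi)\,d\mathcal N$ grows linearly in $t$, so the standardized statistic tends to zero. ∎

## E Proof of Proposition 5.5

**Step 1.** Construct two self-confirming policies.

Take $C\equiv c=1$ and two equally likely contexts. In the high-risk context, both arms have curve $e^{-s}$. In the low-risk context, the arms have curves
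$$S_\pm(s)=e^{-\rho s}\pm\rho\,\varphi(s),\qquad \varphi(s)=\tfrac1{20}\sin(2\pi s).$$
These are decreasing for small $\rho>0$, and $O_+=O_-=1-e^{-\rho}$.

Suppose every low-risk subject receives arm $u\in\{+1,-1\}$. By (4), the two high-risk cells have the same relative risk, whatever their shares. Normalize it to one, and let $\theta$ be the relative risk of the played low-risk cell. Taking ratios in (4) gives $\theta=O(\rho)$. The measure $dF_p/y_q$ has density
$$\ell(s)=\frac{e^{-s}+\rho e^{-\rho s}-u\rho\varphi'(s)}{e^{-s}+\theta\{e^{-\rho s}+u\rho\varphi(s)\}}=1+O(\rho).$$
Substituting back into (4) gives $\theta=\rho+O(\rho^2)$. Hence $\ell=1-u\rho e^s\varphi'+O(\rho^2)$.

Since $\int\varphi\,ds=0$ and $\varphi(0)=\varphi(1)=0$, integration by parts yields
$$E_+-E_-=2\rho\int\varphi\,\ell\,ds=u\rho^2\int e^s\varphi^2\,ds+O(\rho^3).$$
Fix $\rho$ small enough that this has the sign of $u$. Whichever low-risk arm is played then has the strictly smaller coefficient.

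**Step 2.** Show that either policy can persist.

Fix $u$. By continuity of $\beta(p)$ and Appendix B, Step 2, there is a $\zeta>0$ for which arm $u$ is greedy whenever two conditions hold. The empirical functions must be $\zeta$-accurate, and $p_t$ must be within $\zeta$ of the allocations just considered.

Choose $\zeta'$ sufficiently small relative to $\zeta$, then $n_0\ge2M/\zeta$ large, and then $T_0$ large. Consider three events.

1. Every outcome list gives $\zeta/2$-accurate empirical functions at all sample sizes $n\ge n_0$.
2. The first $T_0$ rounds all explore and follow a prescribed sequence of cells. This sequence visits each cell at least $n_0$ times and ends within $\zeta'$ of one of those allocations.
3. For every $t>T_0$, at most $\zeta't$ rounds in $(T_0,t]$ explore, and the context counts in $(T_0,t]$ are within $\zeta't$ of their means.

The first and third events have positive probability by the Glivenko–Cantelli theorem and the strong law. The second has positive probability because every $\epsilon_t$ is positive. The three events are independent.

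On their intersection, induction shows that both conditions hold at every $t\ge T_0$. The other low-risk arm is then played only during exploration, so its share tends to zero. The two choices of $u$ give different limiting curves. ∎
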